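# A BÉZOUT BOUND FOR CONDITIONAL DISTRIBUTIONS IN PIECEWISE POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\in\mathbb R^n$ have a compactly supported piecewise polynomial density, and let $\phi$ be continuous and piecewise polynomial, with total degree at most $D$. We prove that the conditional probability of a semialgebraic event of degree at most $D$, given $\phi(X)=y$, has at most $(D+n)^{O(n)}$ intervals of monotonicity as $y$ moves along a polynomial curve of degree at most $D$. The bound is independent of the coefficients and singularities of the model, and its exponent must grow linearly in $n$. It follows from the same bound for the ratio of the volumes of two one-parameter semialgebraic families.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^n$ with law $P$, and suppose that $Y=\phi(X)$ is observed exactly. Lee [Lee20] takes the conditional distributions of $X$ to be a disintegration $\{P_y\}$, and shows that a Wasserstein loss certifies approximations of it. One hypothesis of that theorem is that $y\mapsto P_y$ is uniformly continuous. This is an assumption about the unknown. We ask instead what the model itself forces. How often can a conditional probability rise and fall as $y$ moves? Can a small model with badly chosen coefficients have a very complicated disintegration?

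Two examples show the difficulty. First, let
$$X\sim \mathrm{Unif}[-1,2],\qquad \phi(x)=x^2 .$$
Then $P(X<0\mid y)$ jumps from $1/2$ to $0$ at $y=1$, so continuity is too much to expect. Second, let
$$X\sim\mathrm{Unif}[0,1]^2,\qquad \phi(x)=x_1x_2 .$$
Then $P(X_1\le 1/2\mid y)=\log(2y)/\log y$ for $0<y<1/2$. Conditional probabilities are transcendental, so Bézout's theorem does not count their critical points.

Nevertheless, a bound of Bézout type holds. Consider a piecewise polynomial model with compact support and continuous $\phi$, a semialgebraic event $A$, and a polynomial curve $y(t)$, each of degree at most $D$. We show that
$$t\mapsto P(A\mid y(t))\quad\text{has at most }(D+n)^{Cn}\text{ intervals of monotonicity.}$$

That some finite bound exists follows from [CLR00]. For the closely related planar problem of counting zeros of Abelian integrals, a doubly exponential bound was proved in [BNY10], and a polynomial one in [Ab26]. To our knowledge, the bound here is the first that is polynomial in the degree in every dimension.

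The paper is arranged as follows. The second section defines the models and the quantity we count. The third bounds the number of real zeros of a period of an integral polarized variation of Hodge structure on the punctured line. The fourth applies this to volumes. The fifth proves the main theorem and gives a lower bound. The last two sections discuss earlier work and applications.

The letter $C$ denotes absolute constants. The constants $c,c'$ may depend on all the data, and never enter the final bounds.

## 2. Disintegration

**Definition 2.1.** A subset of $\mathbb R^N$ has *degree at most $D$* if membership in it depends only on the signs of finitely many nonzero polynomials whose degrees sum to at most $D$. We always take $D\ge1$.

**Definition 2.2.** A *piecewise polynomial model of degree at most $D$* consists of a probability measure $P$ on $\mathbb R^n$, with density $p$ and compact support $\mathcal X$, and a continuous map $\phi:\mathbb R^n\to\mathbb R^m$. We require nonzero polynomials $q_i$, polynomials $p_j$ and polynomial maps $\phi_l$ such that:

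1. On each set where the signs of all the $q_i$ are fixed, $p$ equals some $p_j$ and $\phi$ equals some $\phi_l$.
2. The degrees of all the $q_i,p_j,\phi_l$ sum to at most $D$. The degree of a map is the largest degree of a component, and constants count as degree one.

Let $\mathcal Y$ be the support of $\phi_*P$. A *disintegration* [CP97] is a measurable family of probability measures $\{P_y\}_{y\in\mathcal Y}$ with $P_y(\phi^{-1}(y))=1$ and $P=\int P_y\,\phi_*P(dy)$. It is unique only almost everywhere. In the spirit of [Tju75], we will select a version by letting $\eta\downarrow0$ in
$$P_{y,\eta}=P(\,\cdot\mid |\phi(X)-y|\le\eta).$$
We write $W$ for the 1-Wasserstein distance.

**Definition 2.3.** For $E\subseteq\mathbb R$ and $F:E\to\mathbb R$, let $\operatorname{alt}(F)$ be the supremum of the $N$ for which there are $t_0<\dots<t_N$ in $E$ such that the differences $F(t_i)-F(t_{i-1})$ are nonzero and alternate in sign.

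Below, intervals are taken relative to $E$ and may be single points.

**Lemma 2.4.**

1. *A bound $\operatorname{alt}(F)\le K$ passes to pointwise limits.*
2. *If $E$ splits into $J$ intervals on which $F$ is monotone, then $\operatorname{alt}(F)\le 2J$.*
3. *If $\operatorname{alt}(F)\le K$, then $E$ splits into at most $K+1$ such intervals, and the total variation of $F$ is at most $K(\sup F-\inf F)$.*

*proof of lemma 2.4.* Part (1) holds because alternation consists of finitely many strict inequalities. For (2), an interval of monotonicity contains at most two points of an alternating sequence. The variation bound follows by grouping a finite sequence into monotone runs.

It remains to show that $F$ is monotone on each level set of $\nu(t)=\operatorname{alt}(F|_{E\cap(-\infty,t]})$. Otherwise, after replacing $F$ by $-F$ if necessary, a level set $\{\nu=N\}$ contains $u<v<w$ with $F(v)>F(u),F(w)$. Then $N\ge1$. Take an alternating sequence $t_0<\dots<t_N\le u$. If its last step goes up, replace $t_N$ by whichever of $t_N,v$ has the larger value, and append $w$. If it goes down, replace $t_N$ by whichever of $t_N,u$ has the smaller value, and append $v$. In both cases $\nu(w)>N$, a contradiction. □

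## 3. A Hodge metric approach

Fix an integer $R\ge2$ and a set $\Sigma\subset\mathbb C$ with $2\le|\Sigma|\le R$. Put $U=\mathbb C\setminus\Sigma$ and $\delta(t)=\min(1,\operatorname{dist}(t,\Sigma))$. Let $\lambda|dt|$ be the hyperbolic metric of $U$, so that
$$\Delta\log\lambda=\lambda^2,\qquad \lambda\le 2/\operatorname{dist}(t,\Sigma).$$

Let $H$ be an integral polarized variation of Hodge structure on $U$ of rank at most $R$. It is a flat complex vector bundle with integer monodromy matrices and a Hermitian norm $\|\cdot\|$, the Hodge norm. Our example will be the primitive cohomology of a smooth projective family [Voi03]. Primes on sections denote derivatives in a flat frame.

**Definition 3.1.** A holomorphic section $\sigma$ of $H$ is *moderate* if
$$\|\sigma(t)\|\le c\,(1+|t|)^R\,\delta(t)^{-R}.$$
A *period* of $\sigma$ is a function $\gamma(\sigma(t))$, where $\gamma$ is a locally defined flat section of the complex dual bundle.

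Apart from integrality, we need only the following estimates. They are standard (see [Sch73, SS22]), and we recall the derivation to record the dependence on $R$.

**Theorem 3.2.**

1. *A nonzero flat section $v$ satisfies $|\operatorname{grad}\log\|v\||\le 2R^2\lambda$.*
2. *If $\tau\not\equiv0$ is a holomorphic section of $\Lambda^kH$, then $\log\|\tau\|+8R^4\log\lambda$ is subharmonic on $U$.*

*proof of theorem 3.2.* The flat connection has components $\mathsf D_t+\theta$ and $\mathsf D_{\bar t}+\theta^*$. Here $\mathsf D$ is unitary, $\theta$ is a nilpotent endomorphism, and
$$\mathsf D_{\bar t}\theta=0,\qquad[\mathsf D_t,\mathsf D_{\bar t}]=-[\theta,\theta^*].$$
These are the structure equations of a polarized variation [SS22]. For any unitary connection $\nabla$ with curvature $\Theta=[\nabla_t,\nabla_{\bar t}]$, a section with $\nabla_{\bar t}\tau=0$ satisfies
$$\Delta\log\|\tau\|\ge-2\langle\Theta\tau,\tau\rangle/\|\tau\|^2. \tag{3.1}$$

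Applied to $\theta$ with the Hilbert–Schmidt norm, this gives $\Delta\log|\theta|\ge2|[\theta,\theta^*]|^2/|\theta|^2$. In a unitary basis making $\theta$ strictly lower triangular,
$$|\theta|^2\le\sum_{i,j}(i-j)|\theta_{ij}|^2=\operatorname{tr}\big(\operatorname{diag}(1,2,\dots)[\theta,\theta^*]\big)\le R^{3/2}|[\theta,\theta^*]|.$$
Thus $\Delta\log|\theta|\ge2R^{-3}|\theta|^2$, and the Ahlfors–Schwarz lemma gives $|\theta|\le R^{3/2}\lambda$.

For flat $v$ we have $\partial_t\|v\|^2=-2\langle\theta v,v\rangle$, which proves (1). The Chern connection of $H$ has components $\mathsf D_t-\theta$ and $\mathsf D_{\bar t}+\theta^*$, so its curvature is $-2[\theta,\theta^*]$. On $\Lambda^kH$ this has norm at most $4R^4\lambda^2$. Now (3.1) proves (2). □

Suppose that the disc $\mathbb D(t_0,2\rho)$ lies in $U$. Trivialize $H$ there by flat sections, and let $\|\cdot\|_0$ be the norm frozen at $t_0$. The following hold on $\mathbb D(t_0,\rho)$.

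- **(F1)** The norms $\|\cdot\|$ and $\|\cdot\|_0$ on $\Lambda^kH$ differ by a factor of at most $e^{CR^3}$, by theorem 3.2(1). Hence Cauchy's estimates apply to sections, up to a constant.
- **(F2)** The functions $\log|t-s|$, $s\in\Sigma$, and $\log\lambda$ have oscillation at most $C$. For the last one, write $\lambda=2|\psi'|/(1-|\psi|^2)$, where $\psi$ is a univalent lift to the unit disc with $\psi(t_0)=0$. Then apply the Schwarz lemma and Koebe's distortion theorem.

We need three lemmas. For a circular arc $\Gamma$ of at most one turn, and a function $F$ holomorphic and nonzero on it, put
$$V(F)=\int_\Gamma|d\arg F|.$$
The first lemma is classical. Its first part is Voorhoeve's form of Rolle's theorem [Voo76, KY96].

**Lemma 3.3.**

1. *If $F$ and $F'$ do not vanish on $\Gamma$, then $V(F)\le V(F')+3\pi$.*
2. *Suppose that $F$ is holomorphic on $\mathbb D(0,100)$, and that $|F|\le e^N|F(z_0)|$ there for some $|z_0|<1$. If $\Gamma\subset\mathbb D(0,2)$ avoids the zeros of $F$, then $V(F)\le CN$.*

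*proof of lemma 3.3.* (1) Parametrize $\Gamma$, and let $\alpha$ and $\beta$ be continuous arguments of $F\circ\Gamma$ and $(F\circ\Gamma)'$. Then $\alpha'$ has the sign of $\sin(\beta-\alpha)$, so
$$|\alpha'|\le|\beta'|-(\beta-\alpha)'\operatorname{sgn}\sin(\beta-\alpha).$$
The subtracted term is the derivative of $\operatorname{dist}(\beta-\alpha,2\pi\mathbb Z)\in[0,\pi]$. Also $\int|\beta'|\le V(F')+2\pi$.

(2) By Jensen's formula, $F$ has at most $CN$ zeros $z_j$ in $\mathbb D(0,10)$. Let $G=F/\prod(t-z_j)$. The maximum principle gives $|G|\le e^N|G(z_0)|$. Thus $N+\log|G(z_0)/G|$ is a nonnegative harmonic function on $\mathbb D(0,10)$ with value $N$ at $z_0$. Harnack's inequality gives $|G'/G|\le CN$ on $\mathbb D(0,2)$. The arc has length at most $4\pi$, and each linear factor contributes at most $2\pi$ to $V(F)$. □

The next lemma is the central step. It controls all periods at once, however much cancellation occurs in them.

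**Lemma 3.4.** *Let $\sigma$ be moderate, and let $g\not\equiv0$ be a period on a disc $\mathbb D(t_0,200\rho)\subset U$. Then $V(g)\le CR^6$ for every circular arc in $\mathbb D(t_0,2\rho)$ avoiding the zeros of $g$. In particular, $g$ has at most $CR^6$ zeros in $\mathbb D(t_0,\rho)$.*

*proof of lemma 3.4.* Consider the global sections
$$S_k=\sigma\wedge\sigma'\wedge\dots\wedge\sigma^{(k-1)}$$
of $\Lambda^kH$. Let $r\le R$ be the largest $k$ with $S_k\not\equiv0$. By (F1), each derivative costs one further power of $\delta^{-1}$, so
$$\|S_k\|\le c'(1+|t|)^{R^2}\delta^{-2R^2}.$$
For $k\le r$ define
$$v_k=\log\|S_k\|+8R^4\log\lambda+(8R^4+2R^2)\sum_{s\in\Sigma}\log|t-s|.$$
This function is subharmonic on $U$ and bounded above near each point of $\Sigma$. It therefore extends subharmonically to $\mathbb C$. At infinity it is at most $CR^5\log|t|+O(1)$. Its supremum over $\mathbb D(t_0,e^x)$ is convex in $x$, and so has slope at most $CR^5$ everywhere. By (F1) and (F2),
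$$\sup_{\mathbb D(t_0,100\rho)}\log\|S_k\|_0\le\sup_{\mathbb D(t_0,\rho)}\log\|S_k\|_0+CR^5. \tag{3.2}$$

Rescale so that $t_0=0$ and $\rho=1$. This only multiplies each $S_k$ by a constant. Put
$$u_k=\log\|S_k\|_0-\sup_{\mathbb D(0,100)}\log\|S_k\|_0 .$$
It is subharmonic and nonpositive on $\mathbb D(0,100)$. By (3.2), it is at least $-CR^5$ at some point $\zeta_k$ of the closed unit disc. Hence
$$\int_{\mathbb D(0,1)}u_k\ge\int_{\mathbb D(\zeta_k,2)}u_k\ge-CR^5.$$
Summing over $k$, we find a single $z_0\in\mathbb D(0,1)$ at which the numbers $N_k=-u_k(z_0)$ satisfy
$$\sum_{k\le r}N_k\le CR^6. \tag{3.3}$$

By the Wronskian criterion, the values of $\sigma$ on the disc span a space of dimension $r$. Apply Gram–Schmidt to $\sigma(z_0),\dots,\sigma^{(r-1)}(z_0)$ to obtain an orthonormal basis $e_1,\dots,e_r$ of it. Every period is a linear combination of the functions $g_j=\langle\sigma,e_j\rangle_0$. Their Wronskians are
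$$w_k=\operatorname{Wr}(g_1,\dots,g_k)=\langle S_k,e_1\wedge\dots\wedge e_k\rangle_0,\qquad w_0=1.$$
We have $|w_k|\le\|S_k\|_0$, with equality at $z_0$. Lemma 3.3(2) gives $V(w_k)\le CN_k$.

Now set $f_k=\operatorname{Wr}(g_1,\dots,g_{k-1},g)/w_k$. Then $g=w_1f_1$, the function $f_r$ is constant, and Jacobi's identity for Wronskians reads
$$f_k'=\frac{w_{k-1}w_{k+1}}{w_k^2}\,f_{k+1}.$$
Let $l$ be the first index for which $f_l$ is constant. This constant is nonzero. By continuity of $V(g)$ in the arc, we may assume that $\Gamma$ avoids the zeros of all the $w_k$ and of $f_1,\dots,f_l$. For $k<l$, lemma 3.3(1) gives
$$V(f_k)\le V(f_{k+1})+V(w_{k-1})+2V(w_k)+V(w_{k+1})+3\pi.$$
Summing and using (3.3), we get $V(g)\le CR^6$. The bound on zeros follows from the argument principle. □

The points of $\Sigma$ may cluster at very different scales, so boundedly many discs need not cover the real line. The last lemma handles the gaps between scales. Put $L=240R^4$.

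**Lemma 3.5.** *Let $\sigma$ be moderate and $\xi\in\mathbb R$. Suppose that $x_0<x_1$ and*
$$\{e^{x_0-L}<|t-\xi|<e^{x_1+L}\}\subset U.$$
*A nonzero period that is real on one of the two segments $\xi\pm[e^{x_0},e^{x_1}]$ has at most $CR^7$ distinct zeros on that segment.*

*proof of lemma 3.5.* Let $M$ be the integer monodromy matrix around the annulus. The circle $|t-\xi|=e^{x_0}$ has hyperbolic length at most $\pi^2/L$. By theorem 3.2(1), the eigenvalues of $M$ have modulus at most
$$e^{2\pi^2R^2/L}\le e^{1/(12R^2)}.$$
Choose a prime $\ell$ with $6R<\ell\le12R$. For $1\le k\le R$, the integers $\operatorname{tr}M^{k\ell}$ and $\operatorname{tr}M^k$ are congruent modulo $\ell$ and have absolute value less than $3R$. So they are equal. By Newton's identities, $M^\ell$ and $M$ have the same spectrum. The eigenvalues are therefore roots of unity.

Write the given period as $h_0(z)=g(\xi\pm e^z)$. It extends holomorphically to the strip $x_0-L<\operatorname{Re}z<x_1+L$. Let $Th(z)=h(z+2\pi i)$. By the Cayley–Hamilton theorem, there are $\mu_1,\dots,\mu_R$ of modulus one with $\prod_j(T-\mu_j^2)h_0=0$. Define
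$$h_j(z)=\frac{\bar\mu_j\,h_{j-1}(z+i\pi)-\mu_j\,h_{j-1}(z-i\pi)}{2i}.$$
Then $h_R=0$, and each $h_j$ is a period evaluated at $\xi+e^z$ or $\xi-e^z$. By induction and Schwarz reflection, for real $x$,
$$h_j(x)=\operatorname{Im}\big(\bar\mu_j\,h_{j-1}(x+i\pi)\big). \tag{3.4}$$

Enlarge $[x_0,x_1]$ slightly, so that no nonzero $h_j$ vanishes on the vertical sides of the rectangle $[x_0,x_1]\times[-\pi,\pi]$. Let $n_j$ count the distinct zeros of $h_j$ in $(x_0,x_1)$, with $n_j=0$ if $h_j\equiv0$. Apply the argument principle to $h_{j-1}\not\equiv0$ on this rectangle. If it has zeros on the horizontal sides, indent the contour inward. In the limit, each indentation contributes a negative amount.

Each vertical side corresponds to a circle whose distance from $\Sigma$ is at least half its radius. Cutting it into boundedly many arcs and using lemma 3.4, we see that it contributes at most $CR^6$.

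The straight parts of the top side contribute the change in argument of $\bar\mu_jh_{j-1}(x+i\pi)/b(x)$, where $b$ is the real polynomial that cancels the zeros on that side. By (3.4), the imaginary part of this quotient is $h_j/b$. It vanishes identically or has at most $n_j$ zeros. So the contribution is at most $\pi(n_j+1)$. The bottom side is symmetric.

Thus $n_{j-1}\le n_j+CR^6$, and $n_0\le CR^7$. □

**Theorem 3.6.** *Let $\sigma$ be moderate and let $I$ be a component of $\mathbb R\setminus\Sigma$. A period of $\sigma$ that is real on $I$ and not identically zero has at most $CR^{12}$ distinct zeros in $I$.*

*proof of theorem 3.6.* Remove the at most $R$ real parts of points of $\Sigma$. Write each remaining real $t$ as $\xi\pm e^x$, where $\xi$ is a nearest removed point. This covers the rest of the line by at most $2R$ intervals. On each of them, $\xi$ and the sign are fixed and $\operatorname{dist}(t,\Sigma)\ge e^x$. Consider one that lies in $I$.

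Call $x$ *marked* if it is within $L$ of $\log|s-\xi|$ for some $s\in\Sigma\setminus\{\xi\}$. The points with marked $x$ are covered by $CRL$ discs $\mathbb D(t,e^x/200)$. By lemma 3.4, they include at most $CR^{11}$ zeros.

The unmarked $x$ form at most $R+1$ intervals. Lemma 3.5 applies to every compact subinterval of each, so together they include at most $CR^8$ zeros. Summing gives the result. □

## 4. Ratios of volumes

For $A\subseteq\mathbb R\times\mathbb R^n$, let $A_t$ be its fiber over $t$, and let $|A_t|$ be the volume of that fiber.

**Theorem 4.1.** *Let $A,B\subseteq\mathbb R\times\mathbb R^n$ have degree at most $D$. On the set of $t$ where $|A_t|<\infty$ and $0<|B_t|<\infty$,*
$$\operatorname{alt}\big(t\mapsto|A_t|/|B_t|\big)\le(D+n)^{Cn}.$$

*proof of theorem 4.1.* Multiplying the fibers by $[0,1]$ if necessary, we may assume $n\ge2$. Let $q(t,x)$ be the product of the polynomials describing $A$ and $B$. Its degree is at most $2D$. The set $T_0$ of real $t$ with $q(t,\cdot)\equiv0$ has at most $2D$ points.

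*Step 1: smoothing.* For $\epsilon>0$ put
$$d=4D+2n+2,\qquad u(x)=1+\sum_i x_i^d,\qquad f=q^2-\epsilon u,$$
and
$$a(t)=|A_t\cap\{f\ge0\}|,\qquad b(t)=|B_t\cap\{f\ge0\}|.$$
For $t\notin T_0$, these increase to $|A_t|$ and $|B_t|$ as $\epsilon\downarrow0$. Let $R=d^{2n}$. We will prove that, for all but finitely many $\epsilon$,
$$\operatorname{alt}(a/b)\le CR^{13}\quad\text{on }\{b>0\}. \tag{4.1}$$
By lemma 2.4(1), the same bound then holds for $|A_t|/|B_t|$ off $T_0$. Restoring $T_0$ multiplies it by at most $CD$, which proves the theorem.

*Step 2: a smooth projective family.* For $t\in\mathbb C$, let $Z_t\subset\mathbb P^n(\mathbb C)$ be the hypersurface of degree $d$ defined by $f(t,\cdot)$. Its leading form is $-\epsilon\sum x_i^d$, so it is smooth at infinity.

At an affine singular point of $Z_0$ we must have $u\ne0$, since otherwise $q=0$ and $\nabla_xf=-\epsilon\nabla u\neq0$. Such a point makes $\epsilon$ a critical value of $q(0,\cdot)^2/u$. We exclude these finitely many values of $\epsilon$.

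The discriminant of a form of degree $d$ in $n+1$ variables has degree $(n+1)(d-1)^n$ [GKZ94]. Hence at most $4D(n+1)(d-1)^n$ of the $Z_t$ are singular. Let $\Sigma$ consist of these parameters together with $T_0\cup\{0,1\}$. Then $|\Sigma|\le R$.

Over $U=\mathbb C\setminus\Sigma$, the groups $H_t=H^{n-1}_{\rm prim}(Z_t)$ form an integral polarized variation of Hodge structure of rank at most $(d-1)^n$. So both $H$ and $H\otimes H$ are as in section 3.

Since $\deg_x\partial_tf\le d-n-1$, the Poincaré residue
$$\omega_t=\partial_tf\;\frac{dx_1\wedge\dots\wedge dx_n}{d_xf}$$
is a holomorphic top form on all of $Z_t$. It defines a holomorphic section of $H$, whose Hodge norm is its $L^2$ norm [Voi03]. Up to a dimensional constant,
$$\|\omega_t\|^2=\int_{Z_t\cap\mathbb C^n}\frac{|\partial_tf|^2}{|\nabla_xf|^2}\,d\mathcal H^{2n-2}. \tag{4.2}$$

*Step 3: growth.* Let $|t|\le T$ with $T\ge1$. As polynomials in $x$, both $q^2$ and $\partial_tf$ have coefficients $O(T^d)$. Let $\rho$ be a sufficiently large constant times $T^d$.

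For $|x|\ge\rho$, the leading form dominates $\nabla_xf$, so the integrand in (4.2) is at most $cT^{2d}|x|^{-2n}$. The area of $Z_t$ in a ball of radius $r$ is at most $cr^{2n-2}$, uniformly in $t$. Hence this part of (4.2) is at most $cT^{2d}\rho^{-2}\le c'$.

For the part $|x|\le\rho$, we also integrate in $t$. On the total space $\{f=0\}$ we have
$$dt\wedge\omega_t=\pm\,dx_1\wedge\dots\wedge dx_n,$$
and the projection to $x$ is at most $4D$-to-one almost everywhere. So the integral is at most $c\rho^{2n}$. Altogether,
$$\int_{|t|\le T}\|\omega_t\|^2\,d\mathrm{Area}(t)\le cT^{2nd}.$$
By (F1) and Cauchy's estimates on $\mathbb D(t,\delta(t)/2)$,
$$\|\omega\|\le c(1+|t|)^{nd}\delta^{-1},\qquad\|\omega'\|\le c(1+|t|)^{nd}\delta^{-2}.$$
Since $2nd\le R$, the sections $\omega$ of $H$ and $\omega'\otimes\omega$ of $H\otimes H$ are moderate.

*Step 4: counting.* Let $I$ be a component of $\mathbb R\setminus\Sigma$, and put
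$$\Omega=\{(t,x)\in I\times\mathbb R^n:f\ge0\}.$$
The projection $\Omega\to I$ is proper, and it is a submersion on both the interior and the boundary. By Ehresmann's theorem it is a trivial bundle. Since $q\ne0$ on $\Omega$, the sets $A\cap\Omega$ and $B\cap\Omega$ are unions of components of $\Omega$. In particular, $b$ is either identically zero or everywhere positive on $I$. Only the second case matters.

The boundaries of the fibers of these two sets are compact cycles $\gamma_A(t),\gamma_B(t)$ in $Z_t$. They vary continuously, so their homology classes are flat. The outward speed of the boundary is $\partial_tf/|\nabla_xf|$. Orienting the cycles by $dx/d_xf$, we obtain
$$a'=\int_{\gamma_A}\omega,\qquad b'=\int_{\gamma_B}\omega,$$
and
$$a''b'-a'b''=(\gamma_A\otimes\gamma_B-\gamma_B\otimes\gamma_A)(\omega'\otimes\omega).$$
By theorem 3.6, each of these three real functions vanishes identically or has at most $CR^{12}$ zeros in $I$. Cut $I$ at the zeros of those that do not vanish identically.

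If $b'\equiv0$, then $a/b$ is monotone on each piece. Otherwise put $h=(a'/b')\,b-a$. Then
$$h'=(a'/b')'\,b,\qquad(a/b)'=b'h/b^2 .$$
On each piece $h$ is monotone and $b'$ has constant sign. So $a/b$ has at most two intervals of monotonicity there. Summing over the at most $R+1$ components $I$ and the real points of $\Sigma$, lemma 2.4(2) gives (4.1). □

## 5. Conditional distributions

We can now prove the main theorem.

**Theorem 5.1.** *There is an absolute constant $C$ for which the following holds with $K=(D+n)^{Cn}$. Consider a piecewise polynomial model of degree at most $D$ on $\mathbb R^n$. Let $A\subseteq\mathbb R^n$ have degree at most $D$. Let $y(t)$ be a polynomial curve of degree at most $D$, restricted to $E=\{t:y(t)\in\mathcal Y\}$.*

1. *For every $y\in\mathcal Y$, we have $\operatorname{alt}(\eta\mapsto P_{y,\eta}(A))\le K$. In particular, $P(A\mid y):=\lim_{\eta\downarrow0}P_{y,\eta}(A)$ exists.*
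2. *We have*
$$\operatorname{alt}\big(t\mapsto P(A\mid y(t))\big)\le K .$$
*The same bound holds for $t\mapsto P_{y(t),\eta}(A)$, for each $\eta>0$.*
3. *For every $y\in\mathcal Y$, the measures $P_{y,\eta}$ converge in $W$ to a measure $P_y$. The family $\{P_y\}$ is a disintegration, and $P_y(A)=P(A\mid y)$ for $\phi_*P$-almost every $y$.*
4. *For $0<\epsilon<1$, the set $E$ splits into at most $((D+n)/\epsilon)^{Cn}$ intervals, on each of which*
$$W(P_{y(t)},P_{y(t')})\le\epsilon\operatorname{diam}\mathcal X .$$

*proof of theorem 5.1.* Introduce one more variable $z$, and let
$$\tilde B=\{(t,x,z):0<z<p(x),\ |\phi(x)-y(t)|^2\le\eta^2\},\qquad\tilde A=\tilde B\cap\{x\in A\}. \tag{5.1}$$
Both sets have degree at most $6D^2$, and
$$P_{y(t),\eta}(A)=|\tilde A_t|/|\tilde B_t|.$$
Theorem 4.1 in dimension $n+1$ bounds the alternation of this function. Using $\eta$ as the parameter, with $y$ fixed, proves (1). Lemma 2.4(1) then proves (2).

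Put $k=\lceil2\sqrt n/\epsilon\rceil$. Partition a cube of side $\operatorname{diam}\mathcal X$ containing $\mathcal X$ into $k^n$ equal cubes $Q$. For probability measures $\mu,\nu$ on $\mathcal X$, matching mass within each cube gives
$$\frac{W(\mu,\nu)}{\operatorname{diam}\mathcal X}\le\frac\epsilon2+\sum_Q|\mu(Q)-\nu(Q)|. \tag{5.2}$$
Each $Q$ has degree at most $2n$, so (1) and (2) apply to it with $D+2n$ in place of $D$.

By (1) and (5.2), the family $P_{y,\eta}$ is Cauchy in $W$ as $\eta\downarrow0$. Since $\mathcal X$ is compact, it has a limit $P_y$, which is measurable in $y$. Continuity of $\phi$ gives $P_y(\phi^{-1}(y))=1$. For each bounded Borel function $g$, Besicovitch's differentiation theorem gives
$$\int g\,dP_{y,\eta}\to\mathbb E[g(X)\mid Y=y]\quad\text{for }\phi_*P\text{-almost every }y.$$
Applying this to $\mathbf 1_A$ and to a countable dense subset of $C(\mathcal X)$ proves (3).

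Finally, by (2) and lemma 2.4(3), the vector $(P(Q\mid y(t)))_Q$ has total $\ell^1$-variation at most $k^n(D+n)^{Cn}$. Split $E$ according to the integer part of $2/\epsilon$ times the variation accumulated up to $t$. Apply (5.2) to $P_{y(t),\eta}$ and $P_{y(t'),\eta}$, and let $\eta\downarrow0$. This proves (4). □

Some comments on the scope of the theorem:

- The bound does not involve $m$, the coefficients, the rank of $D\phi$, or the likelihood of the observation.
- Part (2) also holds for $t\mapsto\int g\,dP_{y(t)}$ when $g$ is a polynomial of degree at most $D$. Add a constant to make $g$ positive on $\mathcal X$, and use $gp$ in place of $p$ for the numerator in (5.1).
- The count concerns one real parameter at a time. We do not bound the topology of level sets in several parameters.
- Gaussian priors are not covered.

The following model, whose relevant conditional distributions are explicit, shows that the exponent must be linear in $n$. We do not determine the best constant $C$.

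**Proposition 5.2.** *Let $k\ge2$ be even and $D=5nk$. There are a model on $\mathbb R^n$ with scalar polynomial $\phi$ and an event $A$, both of degree at most $D$, such that*
$$\operatorname{alt}\big(y\mapsto P(A\mid y)\big)\ge(D/5n)^n-1 .$$

*proof of proposition 5.2.* Let $P$ be uniform on $[-1,k]^n$, and put
$$h(s)=\int_0^s\prod_{j=0}^{k-1}(v-j)^{2n}\,dv,\qquad\phi(x)=\sum_{i=1}^nM^{i-1}h(x_i).$$
The critical points of $\phi$ form the grid $\{0,\dots,k-1\}^n$. For large $M$ their values are distinct and ordered lexicographically, with $x_1$ changing fastest.

Let $z$ be a grid point and $y=\phi(z)$. The set $\{|\phi-y|\le\eta\}$ contains a ball about $z$ of radius $c\eta^{1/(2n+1)}$. Outside any fixed neighborhood of $z$ it has probability $O(\eta)$, because that part of the level set has no critical point. Therefore $P_{y,\eta}\to\delta_z$.

Take $A=\{\prod_{j=0}^{k-2}(x_1-j-\tfrac12)>0\}$. At the $k^n$ successive critical values, $P(A\mid y)$ alternates between $0$ and $1$. □

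## 6. Related works

Continuity of disintegrations is studied in [PR22], their computability in [AFR17], and their use in probabilistic programs in [Saa26].

Volumes of semialgebraic families are definable in an o-minimal structure [CLR00, CM11]. This already gives the existence of the limits in theorem 5.1, and a finite bound depending only on $D$ and $n$. What is new here is the size of the bound. Binyamini [Bin24] proved effective o-minimality for period maps. Binyamini and Novikov [BN22] conjecture polynomial complexity bounds for the structure generated by periods. Theorems 3.6 and 4.1 are one-variable statements of that kind, and do not prove the full conjecture.

The closest quantitative results concern Abelian integrals, which are periods of plane curves. The doubly exponential bound of [BNY10] comes from a general theorem on differential systems defined over $\mathbb Q$. The preprint [Ab26] gives a polynomial bound for Abelian integrals. We claim no improvement in that case, and we have not compared its proof with ours in detail. Theorem 4.1 treats arbitrary semialgebraic families in every dimension, with an exponent linear in $n$.

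Several ingredients are borrowed.

- The division into discs and long annuli follows [BNY10].
- Chains of Wronskians were used for zero counting in [IY95].
- The second half of lemma 3.5 is Petrov's argument, in the form of [RY96]. The first half is Borel's monodromy argument [Sch73], made quantitative by Dobrowolski's congruence method [Dob78].
- Deforming a semialgebraic set to one with smooth boundary, and then treating its volume as a period, appears in [LMS19].

The step that makes our bound polynomial is (3.2), where the Hodge metric controls all the Wronskians without reference to coefficients.

## 7. Potential applications

Keep the assumptions of theorem 5.1, and let $Y$ be scalar.

- **Modes.** The function $y\mapsto P(|Y-y|\le\eta)/2\eta$ is a ratio of volumes. Hence a density of $Y$, restricted to its points of continuity, has at most $(D+n)^{Cn}$ intervals of monotonicity.
- **Learning from simulations.** The Bayes decision region $\{y:P(A\mid y)>1/2\}$ is a union of at most $K+1$ intervals. Such unions have VC dimension $2K+2$. Empirical risk minimization over them, on $N$ simulated pairs $(Y,\mathbf 1_A(X))$, therefore has expected excess risk at most $C\sqrt{K/N}$.
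- **Noisy observations.** Suppose that independent Gaussian noise of any variance is added to $Y$. Gaussian convolution does not increase the number of sign changes [Kar68]. So the posterior probability of $A$ still crosses each level at most $K$ times.
- **Representing the disintegration.** By theorem 5.1(4), a table of $((D+n)/\epsilon)^{Cn}$ distributions, indexed by intervals, approximates $P_y$ within $\epsilon\operatorname{diam}\mathcal X$ for every $y\in\mathcal Y$. This holds even when the continuity hypothesis of [Lee20] fails.
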